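# A SHORT PROOF OF THE BORWEIN-REICH-SHAFRIR THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show by one elementary induction that the Krasnoselski-Mann residuals of a nonexpansive self-mapping of a convex subset of a normed space converge to its minimal displacement whenever the steps $t_n\in[0,1]$ satisfy $\sum t_n(1-t_n)=\infty$. This contains the theorem of Borwein, Reich and Shafrir.

**1. Krasnoselski-Mann iterates.** Let $p: C\to C$ be nonexpansive, where $C$ is a nonempty convex subset of a normed space $X$. Given $x_0\in C$ and steps $t_n\in[0,1]$, the *Krasnoselski-Mann iterates* are defined by

$$x_{n+1}:=(1-t_n)x_n+t_np(x_n). \tag{1}$$

Borwein, Reich and Shafrir [2, Theorem 3] proved that if $\sum t_n=\infty$ and $\limsup t_n<1$, then the residuals $\|x_n-p(x_n)\|$ converge to the *minimal displacement*

$$r_C(p):=\inf\{\|z-p(z)\|: z\in C\}.$$

The case of bounded iterates is due to Ishikawa [9]; see also [8]. The proof in [2] starts from an inequality of Goebel and Kirk [7], itself established by induction. It then combines the monotonicity of the residuals, a comparison of two orbits and an estimate on a suitably chosen block of steps to reach a contradiction. The quantitative versions [11], [12] are obtained by analysing this argument.

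In this note we use none of these ingredients. One induction (Proposition 2) bounds the $n$th residual explicitly, and the theorem follows on letting $n\to\infty$. The proof ends with Theorem 3 and quotes no other result. It needs only the weaker hypothesis $\sum t_n(1-t_n)=\infty$, and it does not require $X$ to be complete or $C$ to be closed.

The idea of estimating all the distances $\|x_i-x_j\|$ recursively is due to Baillon and Bruck [1]. It was developed by Cominetti, Soto and Vaisman [5], whose work is the closest to ours; see also [4]. These papers treat bounded iterates and evaluate the recursion by means of special functions or random walks. For $\rho=0$, Lemma 1 below is a one-step form of their recursion. Two-index inductions involving an arbitrary reference point are also familiar from Kobayashi's inequality [10] and Vigeral's version of it for (1) [14]. What we add is that a linear drift can be subtracted without changing the recursion, and that the recursion has product solutions which already suffice as majorants.

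We put $y_n:=p(x_n)$, $d(x,y):=\|x-y\|$ and

$$s_n:=\sum_{k<n}t_k,\qquad \tau_n:=\sum_{k<n}t_k(1-t_k).$$

Indices start at $0$, empty sums are $0$ and empty products are $1$. By convexity of the norm,

$$d(w,x_{n+1})\le(1-t_n)\,d(w,x_n)+t_n\,d(w,y_n)\qquad(w\in C). \tag{2}$$

Given $\rho\ge0$, we measure by how much distances exceed those for a translation of length $\rho$:

$$a(i,j):=d(x_i,x_j)-\rho(s_j-s_i),\qquad b(i,j):=d(x_i,y_j)-\rho(1+s_j-s_i).$$

LEMMA 1. *For all $i,j\ge0$,*

(a) $a(i,j+1)\le(1-t_j)\,a(i,j)+t_j\,b(i,j)$;

(b) $b(i+1,j)\le(1-t_i)\,b(i,j)+t_i\,a(i,j)$.

PROOF. In each inequality the terms in $\rho$ cancel. What remains of (a) is (2) with $w=x_i$. What remains of (b) follows from (2) with $w=y_j$, because $d(y_i,y_j)\le d(x_i,x_j)$. ■

The next result says that the residuals are asymptotically no larger than the speed at which the orbit escapes.

PROPOSITION 2. *Suppose that $\rho,K\ge0$ satisfy*

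$$d(x_0,y_j)\le K+\rho(1+s_j)\quad\text{for all } j\ge0. \tag{3}$$

*Then for every $n\ge0$ and $0<q<1$,*

$$d(x_n,y_n)\le\rho+K(1-q)+\frac{K}{1+(1-q)^2\tau_n}. \tag{4}$$

*In particular, if $\tau_n\to\infty$ then $\limsup d(x_n,y_n)\le\rho$.*

PROOF. Set

$$u_i:=\prod_{k<i}(1-t_k+t_k/q),\qquad v_j:=\prod_{k<j}(1-t_k+qt_k).$$

Then $v_j\le1$, while

$$u_iv_i=\prod_{k<i}\Big(1+\frac{(1-q)^2}{q}\,t_k(1-t_k)\Big)$$

is nondecreasing in $i$ and is at least $1+(1-q)^2\tau_i$. Fix $n$, and let $c:=K/(u_nv_n)$ and $L:=K+c$. We show by induction on $i+j$ that

$$a(i,j)\le L-c\,u_iv_j,\qquad b(i,j)\le L-cq\,u_iv_j\qquad(0\le i\le j\le n). \tag{5}$$

If $j=i$, the first inequality holds because $a(i,i)=0$ and $c\,u_iv_i\le K$. If $j>i$, Lemma 1(a) and (5) at $(i,j-1)$ give

$$a(i,j)\le L-c\,u_iv_{j-1}(1-t_{j-1}+qt_{j-1})=L-c\,u_iv_j.$$

If $i=0$, the second inequality holds because $b(0,j)\le K$ by (3), and $qv_j\le1$. If $i>0$, Lemma 1(b) and (5) at $(i-1,j)$ give

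$$b(i,j)\le L-cq\,u_{i-1}v_j(1-t_{i-1}+t_{i-1}/q)=L-cq\,u_iv_j.$$

This proves (5). At $i=j=n$ its second inequality reads $d(x_n,y_n)-\rho\le K(1-q)+c$, which yields (4). For the last assertion let $n\to\infty$ and then $q\to1$. ■

**2. The main results.** It remains only to check (3).

THEOREM 3. *Assume that $\sum t_n(1-t_n)=\infty$, as is the case when $\sum t_n=\infty$ and $\limsup t_n<1$. Then $d(x_n,y_n)\to r_C(p)$ for every $x_0\in C$.*

PROOF. Let $z\in C$ and $\rho:=d(z,p(z))$. Since $d(z,y_j)\le\rho+d(z,x_j)$, inequality (2) gives $d(z,x_{j+1})\le d(z,x_j)+\rho t_j$. Hence

$$d(x_0,y_j)\le d(x_0,z)+\rho+d(z,x_j)\le2d(x_0,z)+\rho(1+s_j). \tag{6}$$

By Proposition 2, $\limsup d(x_n,y_n)\le d(z,p(z))$. Now take the infimum over $z$, and note that $d(x_n,y_n)\ge r_C(p)$ for every $n$. ■

This completes the proof of the Borwein-Reich-Shafrir theorem. The further limits in [2, Theorem 8] rest there on a lower bound proved with Banach's contraction principle [2, Lemma 6]. They too can be read off from Proposition 2.

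COROLLARY 4. *Assume that $0<t_n<1$ for all $n$ and that $\sum t_n(1-t_n)=\infty$. Then, for each $k\ge1$,*

$$\lim_{n\to\infty}\frac{d(x_n,x_{n+k})}{s_{n+k}-s_n}=\lim_{n\to\infty}\frac{d(x_0,x_n)}{s_n}=r_C(p).$$

PROOF. By Theorem 3, and since $s_n\to\infty$, it suffices to show that for $m<n$

$$r_C(p)\,(s_n-s_m)\le d(x_m,x_n)\le\sum_{j=m}^{n-1}t_j\,d(x_j,y_j).$$

The upper bound is the triangle inequality. For the lower bound we restart the iteration at $x_m$, and so may take $m=0$. We may also replace the steps by the periodic repetition of $t_0,\dots,t_{n-1}$. This leaves $x_0,\dots,x_n$ unchanged, and still $\tau_j\to\infty$.

Let $\rho:=d(x_0,x_n)/s_n$. The same nonexpansive mapping $(1-t_j)I+t_jp$ carries $x_j$ to $x_{j+1}$ and $x_{j+n}$ to $x_{j+n+1}$. Therefore

$$d(y_j,y_{j+n})\le d(x_j,x_{j+n})\le d(x_0,x_n)=\rho(s_{j+n}-s_j).$$

Thus $b(0,j+n)\le b(0,j)$ for all $j$, and (3) holds with $K:=\max_{j<n}d(x_0,y_j)$. Proposition 2 now gives $r_C(p)\le\limsup_j d(x_j,y_j)\le\rho$. ■

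REMARK 5. Lemma 1, Proposition 2, Theorem 3 and Theorem 6 below use (1) only through (2). They therefore hold for any nonexpansive self-mapping of a metric space $C$ and any sequence in $C$ satisfying (2). This covers Takahashi's convex metric spaces [13], and in particular the hyperbolic spaces of [2, Remark 12]. Corollary 4 uses in addition that the averaged mappings are nonexpansive.

**3. A rate and an example.** Nothing in this section is needed for Theorem 3. When $\tau_n>1$, the choice $q=1-1/\sqrt{\tau_n}$ in (4) does not make the last term small, but $q=1-\tau_n^{-1/3}$ gives $d(x_n,y_n)\le\rho+2K\tau_n^{-1/3}$. A different majorant does better. The products $u_i$ and $v_j$ are generating functions of sums of Bernoulli variables, as in Chernoff's bound. We now work with these sums themselves, as is done in [5], and apply the classical method of images.

THEOREM 6. *If $\rho,K\ge0$ satisfy (3) and $\tau_n>0$, then $d(x_n,y_n)\le\rho+K/\sqrt{\pi\tau_n}$. In particular, whenever $\tau_n>0$,*

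$$d(x_n,y_n)\le d(z,p(z))+\frac{2\,d(x_0,z)}{\sqrt{\pi\tau_n}}\quad\text{for every } z\in C. \tag{7}$$

PROOF. Let $\xi_k,\eta_k$ $(k\ge0)$ be independent $\{0,1\}$-valued random variables with $E\xi_k=E\eta_k=t_k$. Put $D_{ij}:=\sum_{k<j}\xi_k-\sum_{k<i}\eta_k$ and, with $\operatorname{sgn}0=0$,

$$A(i,j):=K\,E\operatorname{sgn}D_{ij},\qquad B(i,j):=K\,E\operatorname{sgn}(D_{ij}+1).$$

Then $A(i,i)=0$ by symmetry, and $B(0,j)=K$. Conditioning on $\xi_j$ and on $\eta_i$ respectively shows that $A$ and $B$ satisfy (a) and (b) of Lemma 1 with equality. Induction on $i+j$, exactly as for (5), gives $a(i,j)\le A(i,j)$ and $b(i,j)\le B(i,j)$ for $0\le i\le j$. With $D:=D_{nn}$ we obtain

$$d(x_n,y_n)-\rho\le B(n,n)-A(n,n)=K\,P\big(D\in\{-1,0\}\big).$$

The characteristic function of $D$ is

$$\varphi(\theta)=\prod_{k<n}\big(1-4t_k(1-t_k)\sin^2(\theta/2)\big).$$

Its factors are nonnegative, so $0\le\varphi(\theta)\le e^{-\tau_nh^2}$, where $h:=2\sin(\theta/2)$. Since $1+\cos\theta\le2\cos(\theta/2)$ on $[0,\pi]$, Fourier inversion gives

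$$P\big(D\in\{-1,0\}\big)=\frac1\pi\int_0^\pi(1+\cos\theta)\,\varphi(\theta)\,d\theta\le\frac2\pi\int_0^\infty e^{-\tau_nh^2}\,dh=\frac1{\sqrt{\pi\tau_n}}.$$

This proves the first assertion, and (7) follows from (6). ■

For bounded $C$ we may take $\rho=0$ and $K=\operatorname{diam}C$. We then recover [5, Theorem 1], which settled a conjecture of Baillon and Bruck [1], and by Remark 5 also its CAT(0) version [6]. The constant $1/\sqrt\pi$ is known to be best possible [3]. When $z$ is a fixed point, (7) appears in [5, Section 3.2].

EXAMPLE 7. The hypothesis on the steps in Theorem 3 cannot be weakened. Let $C$ be the Euclidean plane, let $p$ be the rotation through a right angle about the origin, and let $\|x_0\|=1$. Then $r_C(p)=0$ and

$$d(x_n,y_n)^2=2\|x_n\|^2=2\prod_{k<n}\big(1-2t_k(1-t_k)\big).$$

Every factor is at least $1/2$, so the product has a positive limit whenever $\sum t_k(1-t_k)<\infty$. ■
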